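\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}

\title{Exact finite-time extremum seeking with a persistent dither:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when extremum seeking with a fixed periodic dither can reach the optimum of an unknown static map exactly and in finite time. The plant is a chain of $k$ integrators in $n\ge2$ variables, the dither is smooth with simple zeros, and the cost is strongly convex, of H\"older smoothness $r\ge2$, with known bounds. Stability includes the requirement that the input be small near the equilibrium. A finite-time stabilizing controller exists if and only if $r>k+1$ and the dither passes through the origin without lying, near the origin, in a $C^r$ hypersurface. In that case a sampled-data controller, whose sampling instants accumulate, settles globally within two dither periods and is input-to-state stable with respect to measurement noise. The usual dither, one sinusoid per input with commensurate frequencies, fails the condition for every $n\ge3$. An explicit dither with $n$ harmonics satisfies it and gives the optimal noise exponent $1-1/r$.
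\end{abstract}

\section{Introduction}

A real-time optimizer should reach the optimum by a known time, stay there, and notice when the optimum moves. When the cost is measured but unknown, extremum seeking control (ESC) meets the last requirement by adding a persistent dither to the decision variable. Its classical analysis relies on averaging and gives convergence to a neighbourhood whose size depends on the dither \cite{KW,TNM}. Newton seeking makes the averaged convergence rate independent of the Hessian \cite{GKN,Labar}.

Finite-time designs address the first requirement. Guay and Benosman \cite{GB} proposed a non-Lipschitz Newton seeking law for an integrator with a sinusoidal dither. They work with a constant Hessian, claim finite-time stability for the averaged system, and claim practical stability for the actual loop. The fixed-time results of Poveda and Krsti\'c \cite{PK1,PK2} are also practical. Later designs based on averaging appear in \cite{Luo,EPK}, and \cite{Oliveira} surveys the subject. The closest exact result is due to Yilmaz, Diagne and Krsti\'c \cite{YDK}. They obtain local unbiased convergence in prescribed time by letting the dither amplitude vanish while its frequency and the gains diverge. Their variant with a persistent dither converges only to a neighbourhood.

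This leaves open the question behind \cite{GB}. Suppose that the dither is fixed and never switched off, and that the cost has no finite parametrization. Can any feedback make the true optimum a finite-time stable equilibrium of the actual loop? Exactness refers here to the decision variable, which is the centre of the oscillation.

We answer this question for chains of $k$ integrators in $n\ge2$ variables, smooth periodic dithers with simple zeros, and strongly convex costs of H\"older smoothness $r$ with known bounds. The plant of \cite{GB} is the case $k=1$. Two conditions are together necessary and sufficient.
\begin{enumerate}
\item The dither passes through the origin, and no $C^r$ hypersurface contains its trace near the origin. This condition alone decides whether exact asymptotic stabilization is possible.
\item The smoothness satisfies $r>k+1$. For a single integrator, a Lipschitz gradient is not enough, while a H\"older continuous Hessian is.
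\end{enumerate}
Necessity holds for all deterministic causal controllers whose state error and input are small near the equilibrium. Sufficiency is global. The settling time is at most two dither periods, whatever the initial condition, the Hessian, and the dither amplitude. No averaging or time-scale separation is used. The controller stores one period of data and uses sampling instants that accumulate. Arbitrarily fast reaction is unavoidable, since we also prove that any positive delay rules out finite-time exactness.

Several tools are borrowed. Differentiation that is both exact and robust under a known smoothness bound is due to Levant \cite{Levant}. Our comparison of difference formulas across scales is in the spirit of \cite{SH,Lepski}. Compressing infinitely many corrections into a finite interval is the principle of prescribed-time control \cite{Song,YDK}. Tangent spaces defined by the functions that vanish on a set are used in the study of Whitney's extension problem \cite{BMP}. We also use Smolyak's duality argument \cite{TWW} and the resisting oracle method \cite{NY}. The effect of the dither shape on classical ESC was studied in \cite{dither}. To our knowledge, the two conditions above and the way the optimum is intercepted during one passage of the dither are new.

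Section~\ref{prelim} collects definitions and Section~\ref{problem} states the problem. Section~\ref{design} constructs the controller and proves the characterization. Section~\ref{study} applies it to specific dithers, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Fixed-time input-to-state stability}

A function $\R_{\ge0}\to\R_{\ge0}$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. Consider a closed loop with plant state $X$, target $X^*$, control input $u$ and disturbance $v$. Throughout, $\delta=\sup_t|v(t)|<\infty$.

\begin{defn}\label{iss}
The loop is \emph{fixed-time input-to-state stable (ISS) with settling time $T_s$} if there are $\sigma,\gamma\in\mathcal K$ such that, for all $X(0)$ and $v$,
\[
\|X(t)-X^*\|+\|u(t)\|\le
\begin{cases}
\sigma(\|X(0)-X^*\|)+\gamma(\delta), & 0\le t<T_s,\\
\gamma(\delta), & t\ge T_s.
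\end{cases}
\]
\end{defn}

This is a variant of the finite-time ISS property of \cite{Hong}. It also bounds the input, and its settling time is a constant that neither grows nor shrinks with the initial error. For $v=0$ it gives $X=X^*$ and $u=0$ from time $T_s$ on.

\subsection{H\"older classes and determining dithers}

Let $r\ge2$, and write $r=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. For $f\in C^m(\R^n)$, let $[f]_r$ be the maximum of the $\alpha$-H\"older constant of $D^mf$ and the numbers $\sup\|D^jf\|$, $2\le j\le m$. Derivatives carry the operator norm. Thus $[f]_2$ is the Lipschitz constant of the gradient. We write $C^r$ for $C^{m,\alpha}$.

Let $d:\R\to\R^n$ be smooth and periodic, with trace $\Gamma=d(\R)$. The chain rule and Taylor's theorem give, for every $t_0$, a polynomial $p$ of degree at most $m$ and polynomials $p_i$ of degree at most $m-1$ such that
\begin{align}
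|f(d(t))-p(t)|&\le C\big(\|\nabla f(0)\|+[f]_r\big)|t-t_0|^r,\label{tay0}\\
|\partial_if(d(t))-p_i(t)|&\le C[f]_r|t-t_0|^{r-1},\label{tay1}
\end{align}
where $C$ depends only on $n$, $r$ and $d$.

\begin{defn}
The dither $d$ is \emph{$r$-determining} if every $f$ with $[f]_r<\infty$ that vanishes on $\Gamma$ satisfies $\nabla f(0)=0$. It is \emph{spanning} if the velocities $\dot d(t)$ at the zeros of $d$ span $\R^n$.
\end{defn}

By the implicit function theorem and a cutoff, $d$ is $r$-determining exactly when $0\in\Gamma$ and no $C^r$ hypersurface contains $\Gamma$ near $0$. A spanning dither is $r$-determining for every $r$, as one sees by differentiating $f(d(t))=0$ at the zeros of $d$.

We denote by $\sat_\rho$ the projection onto the closed ball of radius $\rho$ about the origin.

\section{Problem formulation}\label{problem}

The system is
\begin{equation}\label{plant}
x^{(k)}=u,\qquad y(t)=h\big(x(t)+d(t)\big)+v(t),
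\end{equation}
with $x,u\in\R^n$ and $k\ge1$. Its state is $X=(x,\dot x,\dots,x^{(k-1)})$. We call $q=x+d$ the \emph{probe}. The plant is \emph{at rest at $z$} if $X=(z,0,\dots,0)$.

\begin{assum}\label{A1}
Numbers $0<\mu<L$ and $r\ge2$ are known. The cost belongs to the class $\mathcal C_r$ of $\mu$-strongly convex functions with $[h]_r\le L$.
\end{assum}

\begin{assum}\label{A2}
The dither $d$ is known, $C^\infty$ and $T$-periodic. Its zeros are simple: $d(t)=0$ implies $\dot d(t)\ne0$.
\end{assum}

Let $x^*$ be the minimizer of $h$ and $X^*=(x^*,0,\dots,0)$. We use the standard inequalities
\begin{equation}\label{sc}
\mu\|z-x^*\|\le\|\nabla h(z)\|\le L\|z-x^*\|,\qquad
\Big\|z-\frac{\nabla h(z)}L-x^*\Big\|\le\Big(1-\frac\mu L\Big)\|z-x^*\|.
\end{equation}
The letter $C$ denotes constants that depend only on $n,k,r,\mu,L$ and $d$.

A \emph{controller} assigns a locally bounded measurable input to each $X(0)$, $h$ and $v$, subject only to causality. Causality means that if $(h',v')$ would produce the same output as $(h,v)$ along the trajectory of $(h,v)$ on $[0,t]$, then the two inputs agree on $[0,t]$. The controller has \emph{delay} $\tau>0$ if they then agree on $[0,t+\tau]$. This covers any dynamic output feedback with unique forward solutions and a specified initial internal state.

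The impossibility results use a weak, local requirement. Fix the nominal cost $\bar h(x)=\bar\mu\|x\|^2/2$, where $\bar\mu=(\mu+L)/2$. Then
\begin{equation}\label{room}
[f]_r\le(L-\mu)/2\quad\Longrightarrow\quad \bar h+f\in\mathcal C_r.
\end{equation}

\begin{defn}\label{exact}
Let $X(0)=0$ and $v=0$. A controller is \emph{locally exact} if, for every $\varepsilon>0$, there is $\eta>0$ such that every $h\in\mathcal C_r$ with $\sup|h-\bar h|\le\eta$ gives
\[
\|X(t)\|+\|u(t)\|\le\varepsilon\ \text{ for all }t\ge0,\qquad x(t)\to x^*.
\]
It is \emph{locally finite-time exact} if $\eta$ can be chosen so that, in addition, $x(t)=x^*$ after some time that may depend on $h$.
\end{defn}

In words, a loop that rests at the nominal optimum responds gently to a small change of the cost and finds the new optimum. Its internal state may be initialized with full knowledge of $\bar h$. The difference $h-\bar h$ acts on the nominal loop as noise of size $\eta$, so the first requirement follows from any ISS estimate for its state and input.

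Our aim is to decide when Definition~\ref{exact} can be met, and to show that its finite-time form can be met only when Definition~\ref{iss} can.

\section{Controller design and analysis}\label{design}

The controller has three components. It recovers the gradient while the plant rests. It then steers the probe through $x^*$ at a zero of the dither. Finally, it takes Newton steps that reduce the effect of noise.

Motions are assembled from \emph{moves}. Fix a smooth nondecreasing function $\varphi$ that equals $0$ near $0$ and $1$ near $1$. The move from $z$ to $z'$ on $[t_0,t_0+\ell]$ is $x(t)=z+\varphi((t-t_0)/\ell)(z'-z)$, generated by $u=x^{(k)}$. It starts and ends at rest, and
\begin{equation}\label{move}
\|x^{(i)}(t)\|\le C\|z'-z\|\,\ell^{-i},\qquad 1\le i\le k.
\end{equation}

\subsection{Gradient recovery at rest}

\begin{lemma}\label{listen}
Let $d$ be $r$-determining. There are $\nu\in\mathcal K$ and a rule that computes a vector $\hat g$ from the output over any one period in which the plant rests at a point $z$, such that
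\[
\|\hat g-\nabla h(z)\|\le\nu(\delta)
\]
for all $h\in\mathcal C_r$, $z$ and $v$. The rule does not use $\delta$. If $d$ is spanning, one can take $\nu(\delta)=C(\delta+\delta^{1-1/r})$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

We call this operation \emph{listening}. Without noise it decides whether $z$ is optimal, and it requires no control action.

\subsection{Interception of the optimum}

In this subsection and the next, $d$ is $r$-determining and $r>k+1$. The role of this inequality is as follows. At a time $s$ before a zero of the dither, the probe is within $O(s)$ of $x$, and extrapolation along its path predicts $\nabla h(x)$ to within $O(s^{r-1})$. A correction of that size in the time that remains needs an input of size $O(s^{r-1-k})$, which tends to zero.

Fix a zero $t^*\in(T,2T]$ of $d$ and put $t_b=(t^*-T)/2$. Let $\kappa=1-\mu/(2L)$. For constants $R\ge1$ and $0<\bar s\le\min(1,t_b/2)$ chosen below, define
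\[
\rho_j=R\kappa^j\quad(j\in\mathbb Z),\qquad
s_j=\begin{cases}\bar s\,\kappa^{j/(r-1)},& j\ge0,\\ \bar s\,(2-2^j),& j<0.\end{cases}
\]
\emph{Slot $j$} is the interval $[t^*-s_j,\,t^*-s_{j+1}]$. The slots fill $(t^*-2\bar s,t^*)$ in increasing order of $j$.

\begin{lemma}\label{slot}
The constants $R$ and $\bar s$ can be chosen so that the following holds. For each $j$ there is a fixed sequence of moves in the first half of slot $j$ that starts and ends at the current rest point $z$ and stays within $\rho_j$ of it. It yields an estimate $g_j$ such that, if $\|z-x^*\|\le\rho_j$,
\begin{equation}\label{slotest}
\|g_j-\nabla h(z)\|\le\frac\mu4\rho_j+C\delta\big(1+\rho_j^{1-r}\big).
\end{equation}
For $j\ge0$, these moves satisfy $\|x^{(i)}\|\le Cs_j^{r-1-k}$, $1\le i\le k$.
\end{lemma}

\begin{proof}
\emph{Slots $j<0$.} Let $D=\max\|d\|$, $c_0=\mu/(32L\sqrt n)$ and $b=c_0\rho_j$. Read the output $y_0$ at $z$, read $y_i$ at $z+be_i$ for $i=1,\dots,n$, and return to $z$. Let $g_j$ have components $(y_i-y_0)/b$. We have $\|\nabla h(z)\|\le L\rho_j$. If $b\ge D$, expansion of $h$ at $z$ therefore bounds the error in each component by
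\[
\frac{2DL\rho_j+L(b+D)^2+2\delta}{b}\le\frac{2DL}{c_0}+4Lc_0\rho_j+\frac{2\delta}{c_0\rho_j}.
\]
Choose $R=\max\{1,\,D/c_0,\,16\sqrt n\,DL/(c_0\mu)\}$. Since $\rho_j\ge R$, \eqref{slotest} follows.

\emph{Slots $j\ge0$.} Put $s=s_j$, $\lambda=s^{r-1}$ and $b=\lambda^{r-1}$. Then
\begin{equation}\label{lam}
b\le\lambda=\bar s^{\,r-1}\rho_j/R.
\end{equation}
Divide the first half of the slot into $nm+1$ equal parts. Assign $m$ of the $nm$ division points to each coordinate, in the same pattern for every $j$. The length of a part is a fixed multiple of $s$. Since $r>2$, it exceeds $(m+2)\lambda$ when $\bar s$ is small.

At a point $\theta$ assigned to coordinate $i$, move from $z$ to $z+be_i$ on $[\theta-\lambda,\theta]$ and back on $[\theta,\theta+\lambda]$. Form
\[
Y(\theta)=\frac1b\sum_{l=0}^{m+1}(-1)^l\binom{m+1}{l}\,y(\theta+l\lambda).
\]
Only the sample $l=0$ is taken with $x\ne z$. Apart from noise, the sum therefore equals
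\[
h(z+d(\theta)+be_i)-h(z+d(\theta))
\]
plus an $(m+1)$st difference of $t\mapsto h(z+d(t))$. Such a difference annihilates polynomials of degree $m$. By \eqref{tay0} and $\|\nabla h(z)\|\le LR$, it is at most $C\lambda^r$ in absolute value. Hence
\[
|Y(\theta)-\partial_ih(z+d(\theta))|\le C\Big(b+\frac{\lambda^r}b+\frac\delta b\Big)\le C\Big(\lambda+\frac\delta b\Big).
\]

Interpolate the $m$ values $Y(\theta)$ of coordinate $i$ by a polynomial of degree at most $m-1$. Its value at $t^*$ is the $i$th component of $g_j$. The numbers $(\theta-t^*)/s$ do not depend on $j$ or $\bar s$, so neither do the interpolation weights. By \eqref{tay1} at $t_0=t^*$, and because $d(t^*)=0$,
\[
\|g_j-\nabla h(z)\|\le C_1(\lambda+\delta/b),
\]
with $C_1$ independent of $\bar s$. Now fix $\bar s$ so small that also $C_1\bar s^{\,r-1}\le\mu/4$. Then \eqref{lam} and $b=\lambda^{r-1}$ give \eqref{slotest}. Finally, \eqref{move} bounds the derivatives of $x$ by $Cb\lambda^{-k}=C\lambda^{r-1-k}\le Cs^{r-1-k}$.
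\end{proof}

The \emph{interception} starts from a rest point $z$ and a listening estimate $\hat g$. If $\hat g=0$, the plant stays at rest. Otherwise, let $j_0$ be the largest integer with $\rho_{j_0}\ge2\|\hat g\|/\mu$, and wait until slot $j_0$. Set $z_{j_0}=z$. In each slot $j\ge j_0$, obtain $g_j$ at $z_j$ in the first half, and in the second half move to
\begin{equation}\label{update}
z_{j+1}=z_j-\sat_{2\rho_j}(g_j/L).
\end{equation}

\begin{lemma}\label{intercept}
The interception uses a continuous input and leaves the plant at rest at time $t^*$. There is $\sigma_0\in\mathcal K$ such that, whatever the readings,
\[
\|x(t)-z\|\le C\|\hat g\|,\qquad \|x^{(i)}(t)\|\le\sigma_0(\|\hat g\|),\quad 1\le i\le k.
\]
If $\|\hat g-\nabla h(z)\|\le\nu(\delta)$, then
\begin{equation}\label{hit}
\|x(t^*)-x^*\|\le C\big(\nu(\delta)+\delta+\delta^{1/r}\big).
\end{equation}
\end{lemma}

\begin{proof}
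If $\hat g=0$, everything follows from \eqref{sc}. Let $\hat g\neq0$. From slot $j$ on, the saturation keeps $x$ within $3\rho_j/(1-\kappa)$ of $z_j$. Thus $x$ has a limit at $t^*$. The first bound follows from $\rho_{j_0}<2\|\hat g\|/(\mu\kappa)$.

By Lemma~\ref{slot} and \eqref{move}, the derivatives of orders $1,\dots,k$ in slot $j$ are bounded by a number $a_j$ that does not depend on the readings. For $j\ge0$, $\rho_j$ is a constant multiple of $s_j^{r-1}$, so $a_j\le Cs_j^{r-1-k}\to0$. Hence $x$ extends past $t^*$ as a constant and remains $C^k$. The quantity $\sup_{j\ge j_0}a_j$ is finite, is nondecreasing in $\|\hat g\|$, and tends to zero with $\|\hat g\|$. It therefore has a class $\mathcal K$ majorant $\sigma_0$.

To prove \eqref{hit}, write $\nu=\nu(\delta)$. If $\|\nabla h(z)\|<2\nu$, then $\|z-x^*\|\le2\nu/\mu$ and $\|\hat g\|\le3\nu$, and the first bound suffices. Otherwise $\|\hat g\|\ge\mu\|z-x^*\|/2$, so $\|z_{j_0}-x^*\|\le\rho_{j_0}$.

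Call slot $j$ \emph{clean} if the noise term in \eqref{slotest} is at most $\mu\rho_j/4$. Suppose that slot $j$ is clean and $\|z_j-x^*\|\le\rho_j$. Then $\|g_j-\nabla h(z_j)\|\le\mu\rho_j/2$, so the saturation in \eqref{update} is inactive. By \eqref{sc},
\[
\|z_{j+1}-x^*\|\le\Big(1-\frac\mu L\Big)\rho_j+\frac{\mu}{2L}\rho_j=\rho_{j+1}.
\]
If $\delta=0$, every slot is clean and $x(t^*)=x^*$. If $\delta>0$, let $j_1\ge j_0$ be the first slot that is not clean. Then $\|z_{j_1}-x^*\|\le\rho_{j_1}\le C(\delta+\delta^{1/r})$, and the remaining displacement is at most $C\rho_{j_1}$.
\end{proof}

\subsection{The Newton seeking cycle}

A \emph{Newton step} from a rest point $z$ lasts $2n+2$ periods. Listen at $z$ to obtain $\hat g$, and put $b=\|\hat g\|$. If $b=0$, remain at rest. Otherwise, for $i=1,\dots,n$, move to $z+be_i$ in one period and listen there to obtain $\hat g_i$. Form the matrix with columns $(\hat g_i-\hat g)/b$. Let $\hat H$ be its Frobenius projection onto the convex set of symmetric matrices between $\mu I$ and $LI$. In the last period, move to
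\[
z^+=z-\hat H^{-1}\hat g.
\]

\begin{lemma}\label{newton}
Let $e=\|z-x^*\|$ and $\vartheta=\min(1,r-2)$. Throughout a Newton step, $\|X-X^*\|+\|u\|\le C(e+\nu(\delta))$. At its end,
\[
\|z^+-x^*\|\le C\big(e^{1+\vartheta}+\nu(\delta)\big).
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu(\delta)$. We have $b\le Le+\nu$ and $\|\hat H^{-1}\|\le1/\mu$, so \eqref{move} gives the first claim. It implies the second when $\mu e\le2\nu$.

If $\mu e>2\nu$, then $\mu e/2\le b\le2Le$. The Hessian is $\vartheta$-H\"older with constant $L$. The projection is nonexpansive and fixes $\nabla^2h(z)$, so
\[
\|\hat H-\nabla^2h(z)\|\le C(e^\vartheta+\nu/e).
\]
Also $\|\hat g-\nabla^2h(z)(z-x^*)\|\le\nu+Le^{1+\vartheta}$. Substitute both bounds in $z^+-x^*=\hat H^{-1}\big(\hat H(z-x^*)-\hat g\big)$.
\end{proof}

Let $N=\lceil\log_2(r-1)\rceil$ and $P=2T+N(2n+2)T$. The controller repeats the following cycle of length $P$, with time counted from the start of the cycle. It retains no data from one cycle to the next.
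\begin{enumerate}
\item On $[0,t_b]$, bring the plant to rest along
$x(t)=x(0)+\big(1-\varphi(t/t_b)\big)\sum_{i=1}^{k-1}x^{(i)}(0)\,t^i/i!$.
\item Listen on $[t_b,t_b+T]$.
\item Perform the interception, which ends at $t^*$, and rest until $2T$.
\item Perform $N$ Newton steps.
\end{enumerate}
Steps 2 and 3 do not overlap, because $2\bar s\le t_b$.

\begin{theorem}\label{main1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $d$ be $r$-determining, and let $r>k+1$. Then this controller makes \eqref{plant} fixed-time ISS with settling time $2T$, with the same $\sigma$ and $\gamma$ for all $h\in\mathcal C_r$. If $d$ is spanning and $\delta\le1$, then also
\begin{equation}\label{opt}
\|x(t)-x^*\|\le C\delta^{1-1/r}\qquad\text{for all }t\ge P.
\end{equation}
\end{theorem}

\begin{proof}
Write $\nu=\nu(\delta)$, and let $E$ be the value of $\|X-X^*\|$ at the start of a cycle. In step 1, the state error and the input are at most $CE$. Step 2 gives $\|\hat g\|\le LE+\nu$. By Lemmas~\ref{intercept} and~\ref{newton}, there is $\sigma_1\in\mathcal K$ such that, during the whole cycle,
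\begin{equation}\label{cycle}
\|x-x^*\|\le C(E+\nu),\qquad \|X-X^*\|+\|u\|\le\sigma_1(E+\nu).
\end{equation}
From $t^*$ to the end of the cycle, \eqref{hit} and Lemma~\ref{newton} give a bound that does not involve $E$:
\[
\|X-X^*\|+\|u\|\le\gamma_1(\delta):=C(\nu+\delta+\delta^{1/r}).
\]
Thus every cycle after the first starts with $E\le\gamma_1(\delta)$. Definition~\ref{iss} holds with $\sigma(E)=\sigma_1(2E)$ and $\gamma=\gamma_1+\sigma_1(\gamma_1+2\nu)$.

Now let $d$ be spanning and $\delta\le1$. Then $\nu\le C\delta^{1-1/r}$, and the interception leaves an error of at most $C\delta^{1/r}$. By Lemma~\ref{newton}, the error after $l\le N$ Newton steps is at most $C(\delta^{(1+\vartheta)^l/r}+\delta^{1-1/r})$. Since $(1+\vartheta)^N\ge r-1$, every cycle ends at rest with error at most $C\delta^{1-1/r}$. The first bound in \eqref{cycle} then gives \eqref{opt}.
\end{proof}

\begin{remark}
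Without noise, the input vanishes identically after time $2T$, and only the given dither remains. The loop still responds to change. If the cost switches to another member of $\mathcal C_r$ at an arbitrary time, the new optimum is reached exactly within a further $P+2T$.
\end{remark}

\subsection{Obstructions and the characterization}

\begin{lemma}\label{blind}
If $d$ is not $r$-determining, no controller is locally exact.
\end{lemma}

\begin{proof}
Take $f$ with $[f]_r<\infty$, $f|_\Gamma=0$ and $\nabla f(0)\ne0$. After multiplication by a cutoff, $f$ has compact support. A locally exact controller keeps $X\equiv0$ for the cost $\bar h$, since $\varepsilon$ is arbitrary. For small $c>0$, the cost $\bar h+cf$ lies in $\mathcal C_r$ by \eqref{room} and is uniformly close to $\bar h$. It gives the same output along $X\equiv0$. By causality the plant stays at $0$, which is not its minimizer.
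\end{proof}

The remaining obstructions use a local perturbation. Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. For $c\in\R^n$, $0<s\le1$ and $\|w\|\le s/4$, define the \emph{tilt}
\[
\psi_{c,s,w}(x)=-\bar\mu\,\chi\Big(\frac{x-c}s\Big)\,w^\top(x-c).
\]
Scaling gives
\begin{equation}\label{tilt}
|\psi_{c,s,w}|\le\bar\mu\|w\|s,\qquad \|D^j\psi_{c,s,w}\|\le C_j\|w\|s^{1-j},\qquad [\psi_{c,s,w}]_r\le C\|w\|s^{1-r}.
\end{equation}
Say that $h$ is \emph{centred} on a closed ball with centre $c$ if $h-\bar\mu\|x-c\|^2/2$ is constant on that ball. If the ball has radius at least $s$, then $h+\psi_{c,s,w}$ is centred on every ball with centre $c+w$ and radius at most $s/4$. The tilt is affine on each of those balls.

\begin{lemma}\label{escape}
Let $n\ge2$. If $r\le k+1$, no controller is locally finite-time exact. For every $r\ge2$, no controller with a positive delay is locally finite-time exact.
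\end{lemma}

\begin{proof}
Suppose that such a controller exists. By Lemma~\ref{blind}, $d$ has a zero. If $x$ settles at $x^*$, the probe therefore passes through $x^*$ at some time. We construct a cost for which it never does. Consider first the case $r\le k+1$.

\emph{Constants.} By Assumption~\ref{A2} and compactness, there is $v_0>0$ such that $\|d(t)\|\le v_0$ implies $\|\dot d(t)\|\ge v_0$. Choose $\Delta>0$ so that $\dot d$ varies by at most $v_0/8$ on intervals of length $\Delta$. By \eqref{tilt}, there is $c_1\in(0,1/4]$ such that every tilt with $\|w\|=c_1s^k$ has derivatives of orders $2,\dots,k+1$ bounded by $(L-\mu)/4$. Choose $0<\varepsilon\le\min(1,v_0/8)$ with
\begin{equation}\label{eps}
2\varepsilon(2/v_0)^k<c_1/2.
\end{equation}
Take $\eta$ from Definition~\ref{exact}, and take $0<R_0\le\varepsilon$ with $\bar\mu R_0^2\le\eta$.

We build costs $h_0,h_1,\dots$ and closed balls $B_0\supset B_1\supset\cdots$ such that
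\begin{quote}
$h_i$ is centred on $B_i$, and the probe generated by $h_i$ avoids $B_i$ on $[0,i\Delta]$.
\end{quote}
Each step adds at most one tilt, supported in the current ball, and divides the radius by at least four. All balls and supports lie in $\{\|x\|\le R_0\}$.

These costs are admissible. Each tilt is supported where the earlier ones are affine, so at any point at most one has nonzero derivatives of order two or more. Thus $h_i-\bar h$ has derivatives of orders $2,\dots,k+1$ bounded by $(L-\mu)/4$. Since $2\le r\le k+1$, this gives $[h_i-\bar h]_r\le(L-\mu)/2$, and so $h_i\in\mathcal C_r$. Summing the first bound in \eqref{tilt} gives $\sup|h_i-\bar h|\le\eta$. Hence every run considered below satisfies $\|x\|,\|\dot x\|,\|u\|\le\varepsilon$.

\emph{Start.} If $d(0)\ne0$, let $h_0=\bar h$. Otherwise add one tilt at the origin. In both cases the minimizer differs from $q(0)=d(0)$, and we take for $B_0$ a small ball about it.

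\emph{Induction step.} Let $c$ be the centre of $B_i$, let $q$ be the probe for $h_i$, and let $I=[i\Delta,(i+1)\Delta]$. If $q$ avoids $c$ on $I$, keep the cost and shrink the ball.

Otherwise $q(t_c)=c$ for some $t_c\in I$. Then $\|d(t_c)\|\le2\varepsilon$, so $V=\dot d(t_c)$ has norm at least $v_0$. On $I$, the probe velocity in every run considered is within $\|V\|/4$ of $V$. Let $s>0$ be at most the radius of $B_i$. Since $n\ge2$, we can choose $w\perp V$ with $\|w\|=c_1s^k$. Put $h_{i+1}=h_i+\psi_{c,s,w}$, and let $\tilde q$ be its probe.

Let $t'\in I$ be the first time at which $\|q-c\|\le s$. By causality, the two runs agree on $[0,t']$. Suppose that $\tilde q(t'')=c+w$ for some $t''\le(i+1)\Delta$. Then $t''>t'$ and $\|\tilde q(t'')-\tilde q(t')\|\le5s/4$. The velocity bound gives $t''-t'\le2s/v_0$. Both runs have the same state at $t'$ and inputs bounded by $\varepsilon$. By \eqref{eps},
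\begin{equation}\label{near}
\|q(t'')-c-w\|=\|q(t'')-\tilde q(t'')\|\le2\varepsilon(2s/v_0)^k<\|w\|/2.
\end{equation}
On the other hand, $q(t'')-c=a(V+W)$, where $a=t''-t_c$ and $\|W\|\le\|V\|/4$. Since $w\perp V$,
\begin{equation}\label{far}
\|q(t'')-c-w\|\ge\sqrt{a^2\|V\|^2+\|w\|^2}-\tfrac14|a|\,\|V\|\ge\tfrac34\|w\|.
\end{equation}
This contradiction shows that $\tilde q$ avoids $c+w$ on $[0,(i+1)\Delta]$. A small ball about $c+w$ serves as $B_{i+1}$.

\emph{Limit.} The $h_i$ converge uniformly to a function $h$ with $\sup|h-\bar h|\le\eta$. It belongs to $\mathcal C_r$ by the Arzel\`a--Ascoli theorem. By strong convexity, its minimizer is the limit of the centres, so it lies in every $B_i$. Since $h=h_i$ outside $B_i$, causality shows that the probe for $h$ avoids $B_i$ on $[0,i\Delta]$. It therefore never meets the minimizer.

\emph{Delay.} For a controller with delay $\tau$ and any $r$, use the same construction with $2s/v_0<\tau$. Choose each $w\ne0$ so small that the seminorms $[\psi]_r$ of all the tilts sum to at most $(L-\mu)/2$. The two runs now agree until $t'+\tau>t''$. Thus the left side of \eqref{near} is zero, which again contradicts \eqref{far}.
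\end{proof}

\begin{lemma}\label{noise}
There is $c>0$ with the following property. For every controller and every $\delta_0\in(0,1]$, some $h\in\mathcal C_r$ and some noise with $\sup|v|\le\delta_0$ give $\limsup_{t\to\infty}\|x(t)-x^*\|\ge c\,\delta_0^{1-1/r}$.
\end{lemma}

\begin{proof}
Take $\psi=\psi_{0,s,w}$ with $s=\delta_0^{1/r}$ and $\|w\|=2cs^{r-1}$. For small $c$, \eqref{tilt} and \eqref{room} give $|\psi|\le\delta_0$ and $\bar h+\psi\in\mathcal C_r$. Let $q$ be the probe of the noise-free run for $\bar h+\psi$. The same run occurs for $\bar h$ with noise $v(t)=\psi(q(t))$. The two minimizers are $w$ and $0$, so the claim holds for at least one of the two costs.
\end{proof}

These lemmas combine with Theorem~\ref{main1} to give the characterization.

\begin{theorem}\label{main2}
Consider \eqref{plant} with $n\ge2$, under Assumptions~\ref{A1} and~\ref{A2}.

\textup{(a)} A locally exact controller exists if and only if $d$ is $r$-determining.

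\textup{(b)} The following statements are equivalent.
\begin{enumerate}
\item[\textup{(i)}] A locally finite-time exact controller exists.
\item[\textup{(ii)}] The dither is $r$-determining and $r>k+1$.
\item[\textup{(iii)}] Some controller makes the loop fixed-time ISS with settling time $2T$, uniformly over $\mathcal C_r$.
\end{enumerate}

\textup{(c)} If $d$ is spanning and $r>k+1$, the controller in \textup{(iii)} can be chosen to satisfy \eqref{opt} for $\delta\le1$. No controller achieves a larger exponent uniformly over $\mathcal C_r$.
\end{theorem}

\begin{proof}
If $\sup|h-\bar h|\le\eta$, then $\bar h(x^*)\le2\eta$. Hence $\|x^*\|\le2\sqrt{\eta/\bar\mu}$.

Necessity in (a) is Lemma~\ref{blind}. For sufficiency, alternate a period of listening with a period spent moving from $z$ to $z-\hat g/L$. Without noise $\hat g=\nabla h(z)$. By \eqref{sc} and \eqref{move}, $x\to x^*$ and $\|X\|+\|u\|\le C\|x^*\|$, as Definition~\ref{exact} requires.

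In (b), Lemmas~\ref{blind} and~\ref{escape} show that (i) implies (ii), and Theorem~\ref{main1} shows that (ii) implies (iii). Under (iii), the noise-free run from $X(0)=0$ settles and satisfies $\|X\|+\|u\|\le\|x^*\|+\sigma(\|x^*\|)$. This gives (i).

Part (c) follows from Theorem~\ref{main1} and Lemma~\ref{noise}.
\end{proof}

\section{Dither study}\label{study}

For the dithers used in practice, the geometric condition can be decided by hand.

\begin{prop}\label{dithers}
Let $n\ge2$ and $r\ge2$.
\begin{enumerate}
\item[\textup{(a)}] A real-analytic periodic dither with fewer than $n$ zeros per period, all simple, is not $r$-determining.
\item[\textup{(b)}] Let $d_i(t)=a_i\sin(k_i\omega t)$, where $a_i\ne0$ and the $k_i$ are positive integers with greatest common divisor $1$. Then $d$ is $r$-determining if and only if $n=2$ and $k_1+k_2$ is odd. In that case it is spanning.
\item[\textup{(c)}] For all $a,\omega>0$, the dither
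\begin{equation}\label{fejer}
d_i(t)=a\sin\theta_i\left(\frac{\sin(n\theta_i/2)}{n\sin(\theta_i/2)}\right)^2,\qquad \theta_i=\omega t-\frac{2\pi i}n,\quad i=1,\dots,n,
\end{equation}
is a spanning trigonometric polynomial of degree $n$ with simple zeros. No trigonometric polynomial of lower degree with simple zeros is $r$-determining.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $Z<n$ be the number of zeros per period. The case $Z=0$ is immediate. Otherwise choose linear coordinates $(\xi,\zeta)\in\R\times\R^{n-1}$ in which the velocity at each zero has a nonzero $\xi$-component. Near the origin, $\Gamma$ is a union of $Z$ analytic graphs $\zeta=\gamma_l(\xi)$. The equations
\[
p(\xi)^\top\big(\gamma_l(\xi)-\gamma_1(\xi)\big)=0,\qquad l=2,\dots,Z,
\]
are at most $n-2$ linear equations in $n-1$ unknowns over the field of real meromorphic germs. They have a nonzero solution. After multiplication by a power of $\xi$, it is analytic with $p(0)\ne0$. The function $p(\xi)^\top(\zeta-\gamma_1(\xi))$, multiplied by a cutoff, vanishes on $\Gamma$ and has nonzero gradient at $0$.

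(b) The vector $d(t)$ vanishes exactly when $\omega t\in\pi\mathbb Z$. There are two zeros per period, with velocities $(a_ik_i\omega)_i$ and $((-1)^{k_i}a_ik_i\omega)_i$. For $n\ge3$, apply (a). For $n=2$, these velocities are independent when $k_1+k_2$ is odd. Otherwise both $k_i$ are odd and $d(\pi/\omega-t)=d(t)$. The trace is then a single smooth arc near $0$, so $d$ is not determining.

(c) The squared factor in \eqref{fejer} is the normalized Fej\'er kernel. It has degree $n-1$, equals $1$ at $\theta_i=0$, and has double zeros at the other multiples of $2\pi/n$ modulo $2\pi$. The zeros of $d$ are therefore the times with $\omega t\equiv2\pi l/n$, where $\dot d=a\omega e_l$. The extra zero $\theta_i\equiv\pi$ of one component adds no common zero, since it occurs at a different time for each $i$.

Conversely, let $d$ be determining, of degree $K$, with simple zeros. Its components are linearly independent, since otherwise $\Gamma$ lies in a hyperplane. By (a), they have $n$ common zeros in a period. The trigonometric polynomials of degree at most $K$ with $n$ prescribed zeros form a space of dimension $\max(0,2K+1-n)$. Hence $2K+1-n\ge n$, and so $K\ge n$.
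\end{proof}

The example in \cite{GB} has $k=1$ and the dither $(\sin150t,\sin200t)$. Here $(k_1,k_2)=(3,4)$, so the dither is spanning, with $T=\pi/25$. For any $r>2$, Theorem~\ref{main1} gives exact convergence on all of $\mathcal C_r$, without noise, by time $2\pi/25<0.26$. With a third input and a third commensurate sinusoid, no controller is even locally exact, however the frequencies are chosen. The dither \eqref{fejer} removes this obstruction in every dimension. The negative results use nonquadratic costs and concern exact convergence, so they do not conflict with practical stability theorems.

\begin{remark}
A determining dither need not be spanning. Suppose that its trace near $0\in\R^3$ consists of the arcs $(t,0,0)$, $(0,t,0)$, $(t,t,0)$ and $(t,-t,t^2)$, whose tangents are coplanar. Let $f\in C^2$ vanish on them. The first three arcs force all first and second derivatives of $f$ at $0$ in the first two variables to vanish. The fourth then gives $\partial_3f(0)=0$. Such a dither is $r$-determining for every $r>2$.
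\end{remark}

\section{Conclusion}\label{concl}

For chains of $k$ integrators in at least two variables, strongly convex costs with known H\"older bounds, and smooth periodic dithers with simple zeros, exact finite-time seeking is possible precisely when the dither is determining and $r>k+1$. When it is possible, it can be done globally, within two periods, and robustly to bounded noise. Rescaling the amplitude or the frequency of the dither does not affect either condition. The controller given here establishes achievability and has not been tested numerically. We have not shown that it can be realized as a finite-dimensional differential equation, and we have not treated nonperiodic dithers or unknown plant dynamics.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{listen}]
Put $f=h(z+\cdot)$. While the plant rests at $z$, the noise-free output $f(d(t))$ is periodic. All sampling times can thus be reduced modulo $T$ into the listening period.

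\emph{Step 1: difference formulas.} We claim that for each $j\ge0$ there is a finite sum $G_j(y)=\sum_lw_ly(t_l)$, with weights $w_l\in\R^n$, such that
\begin{equation}\label{stencil}
\|G_j(f\circ d)-\nabla f(0)\|\le2^{-j}\qquad\text{whenever }[f]_r\le L.
\end{equation}
Choose $t_1,t_2,\dots$ dense in a period, with $d(t_1)=0$. Fix $\varepsilon>0$. For some $M$, every $f$ that vanishes at $d(t_1),\dots,d(t_M)$ satisfies $\|\nabla f(0)\|\le\varepsilon[f]_r$. Otherwise there would be functions $f_M$ that vanish at these points, with $\|\nabla f_M(0)\|=1$ and $[f_M]_r\le1/\varepsilon$. Since $f_M(0)=0$, a subsequence would converge locally in $C^m$. Its limit would have finite seminorm, vanish on $\Gamma$ and have a unit gradient at $0$. This is impossible for a determining dither.

By the Hahn--Banach theorem, the functional $f\mapsto\partial_if(0)$ on the functions vanishing at these $M$ points extends to a linear functional $\Lambda_i$ on $\{f:[f]_r<\infty\}$ with $|\Lambda_if|\le\varepsilon[f]_r$. The functional $f\mapsto\partial_if(0)-\Lambda_if$ vanishes on the common kernel of the $M$ evaluations, so it is a linear combination of them. Taking $\varepsilon=2^{-j}/(L\sqrt n)$ gives \eqref{stencil}.

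Let $A_j\ge1$ be a nondecreasing sequence that bounds the sum $\sum_l\|w_l\|$ for $G_j$.

\emph{Step 2: explicit formulas for a spanning dither.} Choose zeros $t_1,\dots,t_n$ with independent velocities. Let $D_sF(t)$ be the derivative at $t$ of the polynomial of degree at most $m$ that interpolates $F$ at $t,t+s,\dots,t+ms$. The matrix $W_s$ with rows $D_sd(t_i)^\top$ has a uniformly bounded inverse for small $s$. The formula
\[
W_s^{-1}\big(D_sy(t_1),\dots,D_sy(t_n)\big)^\top
\]
returns $\nabla f(0)$ exactly when $f$ is affine. To bound its error we may therefore assume $f(0)=0$ and $\nabla f(0)=0$. Then $f\circ d$ has zero derivative at each $t_i$, and \eqref{tay0} bounds the error by $C[f]_rs^{r-1}$. The norms of the weights sum to at most $C/s$. Taking $s$ to be a small multiple of $2^{-j/(r-1)}$ gives \eqref{stencil} with $A_j=C2^{j/(r-1)}$.

\emph{Step 3: combination across scales.} Define
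\[
p_0=G_0(y),\qquad p_{j+1}=p_j+\sat_{3\cdot2^{-j}}\big(G_{j+1}(y)-p_j\big),\qquad \hat g=\lim_{j\to\infty}p_j.
\]
The limit exists for every record $y$, and $\|\hat g-p_j\|\le6\cdot2^{-j}$.

Suppose that $A_J\delta\le2^{-J}$. Then $\|G_j(y)-\nabla h(z)\|\le2^{1-j}$ for all $j\le J$. Consecutive values differ by at most $3\cdot2^{-j}$, so no saturation occurs up to index $J$ and $p_J=G_J(y)$. Consequently
\[
\|\hat g-\nabla h(z)\|\le8\cdot2^{-J}.
\]
For $\delta=0$ this holds for all $J$, and $\hat g=\nabla h(z)$. For $0<\delta\le1/A_0$, use the largest admissible $J$, which tends to infinity as $\delta\to0$. For $\delta>1/A_0$, the error is at most $7+A_0\delta\le8A_0\delta$. These bounds are nondecreasing in $\delta$ and tend to zero with it, so they have a class $\mathcal K$ majorant $\nu$.

In the spanning case, maximality of $J$ gives $C2^{(J+1)/(r-1)}\delta>2^{-J-1}$. Hence $2^{-J}\le C\delta^{1-1/r}$, which is the stated bound.
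\end{proof}

\end{document}
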